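# Understanding Masking Ratios via Phase Transitions in Hierarchical Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of a masked autoencoder (MAE) depends strongly on its masking ratio. Kong et al. proposed that the ratio selects a level in a hierarchy of latent variables. We determine how this selection works for random masks, the squared loss, and noisy hierarchies on regular trees. For every alphabet size, every branching number and almost every transition matrix, there is a *finite* set of critical masking ratios. At a critical ratio, the value of a latent variable for reconstruction grows exponentially with its level. At every other ratio it decays exponentially. The highest level that matters is of order $\log(1/\delta)$, where $\delta$ is the distance to the critical set. This set is nonempty exactly when the image retains information about arbitrarily high levels. We also prove a two-sided identifiability bound: near-optimal reconstruction at a critical ratio below one forces the representation to determine the posterior of the latent variable. The proofs rest on a general theorem about belief propagation on trees, which says that for almost every channel, every orbit of density evolution is exponentially stable or exponentially unstable.

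## 1. Introduction

A masked autoencoder [6] hides a random fraction of an image and learns to reconstruct it. The representation is most semantic at an intermediate masking ratio and deteriorates toward both extremes.

Kong et al. [10] gave an account of this behavior based on a hierarchy of latent variables. Assuming invertible generating mechanisms, they locate the variables shared by the two sides of a fixed mask. They identify these variables through an estimator that matches the joint distribution. From examples and experiments, they argue that extreme ratios select low levels.

This leaves open how the level depends on the ratio. The masks used in training are random, the squared loss fits only conditional means, and a noisy patch does not determine its ancestors. Under these conditions, which ratios make a high-level variable worth representing?

We answer this question for generic finite-state hierarchies on regular trees. One might expect a broad range of good ratios. We show that the good ratios concentrate on finitely many points as the level increases. A transition of this kind was predicted for the Random Hierarchy Model by mean-field calculations [19, 20]. Our result uses no such approximation, and requires neither symmetry nor a strong signal.

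**Contributions.**

- We prove an exponential dichotomy over all masking ratios, with finitely many critical ratios and a logarithmic law for the level reached (Theorem 1).
- We prove matching bounds between excess reconstruction loss and error in the latent posterior, without invertibility or distribution matching (Theorem 2).
- We prove a stability dichotomy for density evolution on almost every broadcasting channel (Theorem 3).
- We show that a positive-measure set of hierarchies has only interior critical ratios. On these hierarchies, random masking rewards high-level variables exponentially more than masking a whole subtree does (Section 3).

## 2. Theoretical Understanding

### 2.1. A Noisy Hierarchical Data-generating Process

Fix integers $k,b\ge2$. Let $M$ be a $k\times k$ stochastic matrix with positive entries and stationary law $\pi$. Let $\theta$ be its second largest eigenvalue modulus.

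**Assumption 1** (Data-generating process). *The latent variables lie on a complete $b$-ary tree and take values in $\{1,\dots,k\}$. The root has law $\pi$. Given a parent in state $a$, its children are drawn independently from row $a$ of $M$. A leaf $i$ in state $a$ independently emits a patch $x_i\sim\mathsf G_a$. The laws $\mathsf G_1,\dots,\mathsf G_k$ live on a Euclidean space, have finite second moments, and have affinely independent means.*

The emissions are *noiseless* if a patch determines the state of its leaf. A *branch* of a latent variable $z$ is the subtree rooted at one of its children. We say that $z$ has *level* $\ell$ if each of its branches has $b^\ell$ leaves.

### 2.2. Masked Autoencoders

Fix a variable $z$ of level $\ell$ and a branch with leaf set $B$. The branch depends on the rest of the image only through $z$. We ask what an MAE must transmit across this cut.

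**Masking.** Each patch is hidden independently with probability $r$. The visible set in $B$ is $S$, and $x_S$ records its positions and patches.

**Encoding.** The context $y$ consists of the visible patches outside the branch. More generally, $y$ may be any variable that is independent of the branch and its mask given $z$. The code $\hat c$ is an arbitrary, possibly randomized, function of $y$.

**Decoding.** The decoder is an arbitrary function $g$ of $(\hat c,x_S)$. The best loss attainable from the code is

$$
\mathcal L_r(\hat c)=\frac1r\min_g\mathbb E\sum_{i\in B\setminus S}|g_i(\hat c,x_S)-x_i|^2
=\sum_{i\in B}\mathbb E\big|x_i-\mathbb E[x_i\mid\hat c,x_{S\setminus i}]\big|^2 .
$$

The last expression also defines the loss at $r=0$. Define the *value* of $z$ and the visible information about it by

$$
\Gamma_\ell(r)=\mathcal L_r(\varnothing)-\mathcal L_r(z),\qquad I_\ell(r)=I(z;x_S),
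$$

where $\varnothing$ is the constant code. The hierarchy is *reconstructible* if $I_\ell(0)\not\to0$.

### 2.3. Identifiability Theory

We first locate the ratios at which high-level variables have value.

**Theorem 1** (Locating the critical ratios). *For Lebesgue-almost every $M$, and all emissions satisfying Assumption 1, there are a finite set $R\subset[0,1]$ and constants $c,C>0$ with the following properties. Write $\delta(r)=\operatorname{dist}(r,R)$, with $\delta=1$ if $R$ is empty, and let $\ell\ge1$.*

1. *If $r\notin R$, then $\Gamma_\ell(r)\le C\,\delta(r)^{-C}e^{-c\ell}$.*
2. *If $\delta(r)\le b^{-2\ell}$, then $\Gamma_\ell(r)\ge ce^{c\ell}-C$.*
3. *For $r<r'$, the difference $I_\ell(r)-I_\ell(r')$ tends to zero exponentially if $[r,r']$ avoids $R$. Otherwise it has a positive lower limit. In particular, $R\ne\emptyset$ exactly when the hierarchy is reconstructible.*
4. *We have $1\in R$ exactly when $b\theta^2>1$. If the emissions are noiseless, then $0\notin R$.*

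Next, we show that the value of a variable also governs its identifiability. Because the process is noisy, the most that a code can recover is the posterior of $z$ given the context. Put

$$
\operatorname{err}(\hat c)=\mathbb E\big|P(z=\cdot\mid y)-P(z=\cdot\mid\hat c)\big|^2,
\qquad
\operatorname{exc}_r(\hat c)=\mathcal L_r(\hat c)-\mathcal L_r(y).
$$

**Theorem 2** (Identifiability of $z$). *In the setting of Theorem 1, for each $\iota>0$ there are $c,C,\ell_0>0$ such that, whenever $\ell\ge\ell_0$ and $I_\ell(r)\ge\iota$, every context and every code satisfy*

$$
c\,\Gamma_\ell(r)\operatorname{err}(\hat c)\le\operatorname{exc}_r(\hat c)\le C\,\Gamma_\ell(r)\operatorname{err}(\hat c).
$$

*Moreover, with constants depending only on the hierarchy:*

1. *If $r\in R\setminus\{1\}$, then $\operatorname{err}(\hat c)\le Ce^{-c\ell}\operatorname{exc}_r(\hat c)$ for all large $\ell$. If $1\in R$, the same bound holds along a sequence of ratios $r_\ell\to1$.*
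2. *If $r\notin R$, then every code, including the constant code, has excess loss at most $C\delta(r)^{-C}e^{-c\ell}$.*

The proofs are in Appendices A–C.

**Scope of the assumptions.** The exceptional set of matrices depends only on $k$ and $b$. The theorems therefore cover every masking patch size $b^j$ at once, since a subtree of height $j$ can be treated as one emission. Our model and that of [10] are not nested. Theirs allows general graphs with invertible mechanisms, while ours allows noise on a homogeneous tree. Losses are summed over the branch, so $\Gamma_\ell$ measures the total benefit of one latent variable.

**When does MAE need a high-level variable?** At a critical ratio below one, a code with bounded excess loss determines the posterior up to an error that is polynomially small in the branch size. At any noncritical ratio, discarding the variable has a vanishing total cost.

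**Takeaway:** *The objective forces identification at arbitrarily high levels only near finitely many ratios.*

**How does the ratio set the level?** Suppose that representing a variable has a fixed positive price. Let $\ell^*(r)$ be the highest level whose value exceeds that price, or zero if there is none. Items 1 and 2 of Theorem 1 give

$$
c\log\frac1{\delta(r)}-C\le\ell^*(r)\le C\log\frac1{\delta(r)}+C .
$$

**Takeaway:** *Reaching level $\ell$ requires tuning the ratio to a precision exponential in $\ell$.*

**Are extreme ratios always poor?** With noiseless emissions, all sufficiently small ratios reach a bounded level. Ratios near one do so exactly when $b\theta^2<1$. Above this Kesten–Stigum threshold, extremely aggressive masking reaches arbitrarily high levels.

**Takeaway:** *Whether aggressive masking fails is decided by the second eigenvalue of the hierarchy.*

## 3. Examples and Consequences

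### 3.1. Interior Critical Ratios

**Proposition 1.** *Let $k\ge5$ and $b\ge2$, and let the emissions be noiseless. There is a nonempty open set of matrices on which, almost everywhere, $\emptyset\ne R\subset(0,1)$.*

The proof is in Appendix D. These hierarchies show the pattern described in [10], with both extremes low-level and an intermediate ratio high-level.

They also show an advantage of random masks. Hiding a whole branch is the natural mask to use when the tree is known. It gives $z$ the value $\Gamma_\ell(1)$, which here decays exponentially. Random masking at a critical ratio gives $z$ an exponentially growing value.

### 3.2. Receptive Fields

Cut an image of $n$ patches into branches of size $b^\ell$, and reconstruct each from its own visible patches. The total excess loss is at most $nb^{-\ell}\Gamma_\ell(r)$. For fixed $r\notin R$, this tends to zero with $b^\ell$ of order $n^{1-c'}$, for some $c'>0$. Thus a near-optimal MAE can omit a constant fraction of the levels.

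For $r\in R\setminus\{1\}$, a sibling branch carries information about $z$ bounded away from zero. Theorem 2 then shows that ignoring the context costs at least $ce^{c\ell}$ on each branch, for large $\ell$.

### 3.3. Implications for Masking Design

Lemma 7 below gives $\int_0^1\Gamma_\ell(r)\,dr\asymp I_\ell(0)$, a form of the area theorem of coding theory [1]. In a reconstructible hierarchy, a uniformly random ratio therefore keeps the value of every level bounded away from zero. Theorem 1 shows that all but finitely many fixed ratios fail to do so.

Section 3.2 also suggests a way to find interior critical ratios without labels: look for the ratios at which enlarging the receptive field continues to reduce the total loss. We have not tested these suggestions experimentally.

## 4. Related Work

### 4.1. Theory of Masked Prediction

Our starting point is [10]. Liu et al. [12] study parameter identifiability from exact masked predictors, and Nelson et al. [16] study identifiability of representations. Cai and Shi [3] prove two-sided bounds on the sensitivity of masked log loss to mixture weights. Their bounds resemble Theorem 2 in form, but their high- and low-visibility regimes come from assumptions on the residual uncertainty. Zhang et al. [23] obtain a generalization bound minimized at an intermediate ratio. Medina Moreira et al. [14] analyze mask resampling in a spiked model.

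### 4.2. Transitions in Hierarchical Data

Sclocchi et al. [19, 20] predict a transition and a diverging correlation length when denoising the Random Hierarchy Model. They also observe these effects under masking. The picture of a critical noise level that involves every scale is theirs. We prove that a finite set of such levels is the generic situation under Assumption 1, and we relate it to identifiability.

### 4.3. Belief Propagation on Trees

The role of $b\theta^2$ is due to Kesten and Stigum [9]. Janson and Mossel [7] showed that it governs reconstruction from very noisy leaves, and our criterion for $1\in R$ is a version of their result. Robustness of the reconstruction *accuracy* is known for binary symmetric channels [15, 22], for larger alphabets under signal conditions [4, 5], and for a growing Potts alphabet [11]. It can fail below the Kesten–Stigum threshold [7, 21]. We know of no earlier result that describes every erasure rate for general channels.

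Our proof uses the less-noisy order in its $\chi^2$ form [13], which was applied to belief propagation in [18]. Lemma 2 uses Birkhoff contraction [2] and standard transfer-operator estimates, with a matrix-valued precedent in [8]. The argument producing cycles in Appendix A.5 adapts an idea of Poláčik and Tereščák [17] for strongly monotone maps.

## 5. Conclusion

For almost every noisy homogeneous tree hierarchy, the value of high-level variables to an MAE concentrates on finitely many masking ratios. The same value controls identifiability under the squared loss. Our results concern the population objective with unrestricted decoders, and the constants are not explicit. General graphs, level-dependent mechanisms and training dynamics remain open.

## A. A General Theorem on Density Evolution

Discarding a null set, we assume that $M$ is invertible and $b\theta^2\ne1$. The constants $c,C>0$ may change from line to line. Products and quotients of vectors are coordinatewise. Write $\Delta$ for the probability simplex, $u$ for its center, $\langle v\rangle=\sum_av_a$, and $V=\{v:\langle v\rangle=0\}$.

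### A.1. Channels and Fisher Information

Fix $0<\eta\le\min M_{aa'}$. A *channel* is a probability measure $\mu$ with mean $\mathbf 1$ on

$$
\{f\in\mathbb R^k:u\cdot f=1,\ \min_af_a\ge\eta\}.
$$

On input $a$ it outputs $f$ with law $f_a\,\mu(df)$. Any observation process that starts with $M$ has this form, with $f$ its normalized likelihood vector. The channels form a compact space in the weak topology. The trivial channel $o$ is the point mass at $\mathbf 1$.

Density evolution is the continuous map $\Phi$ defined by

$$
\int g\,d(\Phi\mu)=\int g\big(M(f_1\cdots f_b)\big)\,d\mu^{\otimes b}
$$

for continuous $g$ homogeneous of degree one. It adds one level to a branch. We write $\mu_t=\Phi^t\mu$.

A *field* $H$ assigns a quadratic form $H(p)$ on $V$ to each $p\in\Delta$, with Lipschitz dependence on $p$. Fields are ordered pointwise as quadratic forms. Put

$$
|H|=\sup_p\|H(p)\|_{\rm op},\qquad\|H\|=|H|+\operatorname{Lip}H,\qquad E(p)[v]=|v|^2 .
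$$

The Fisher information of a channel is the field

$$
J(\mu)(p)[v]=\int\frac{(v\cdot f)^2}{p\cdot f}\,d\mu(f).
$$

The map $J$ is continuous in $\|\cdot\|$. It is also injective. Indeed, the Taylor series of $J(\mu)(u+sv)[v]$ in $s$ gives every moment of $v\cdot f$ of order at least two, and the mean is zero. Hence both norms metrize the weak topology through $J$.

For a positive matrix $A$, define

$$
\psi_A(p)=\frac{Ap}{\langle Ap\rangle},\qquad B_A(p,v)=\langle Ap\rangle Av-\langle Av\rangle Ap,
$$

$$
(A\star H)(p)[v]=\langle Ap\rangle^{-3}H(\psi_A(p))[B_A(p,v)].
$$

The last expression equals $\langle Ap\rangle H(\psi_A(p))[\psi_A'(p)v]$, so $A'\star(A\star H)=(AA')\star H$. Let $A_d=\operatorname{diag}(d)M^\top$, where $d=f_2\cdots f_b$, and set

$$
L_{\mu,\mu'}H=\sum_{i=0}^{b-1}\int A_d\star H\;d\big(\mu^{\otimes i}\otimes\mu'^{\otimes(b-1-i)}\big).
$$

Expanding $Av=\big(B_A(p,v)+\langle Av\rangle Ap\big)/\langle Ap\rangle$ gives

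$$
\int\frac{(Av\cdot f)^2}{Ap\cdot f}\,d\mu=(A\star J(\mu))(p)[v]+\frac{\langle Av\rangle^2}{\langle Ap\rangle}.
$$

The last term does not depend on $\mu$. Replacing the $b$ factors of $\mu^{\otimes b}$ one at a time therefore yields

$$
J(\Phi\mu)-J(\Phi\mu')=L_{\mu,\mu'}\big(J(\mu)-J(\mu')\big).\tag{1}
$$

Each operator $L=L_{\mu,\mu'}$ preserves order and satisfies $cE\le LE\le CE$. In particular, $\Phi$ preserves the order of Fisher informations. Define

$$
P_n^{\mu,\mu'}=L_{\mu_{n-1},\mu'_{n-1}}\cdots L_{\mu_0,\mu'_0},\qquad a_n(\mu)=|P_n^{\mu,\mu}E|.
$$

The number $|P_n^{\mu,\mu'}E|$ is continuous in $(M,\mu,\mu')$ and is submultiplicative along orbits. A cycle is *stable*, *neutral* or *unstable* according as $\lim n^{-1}\log a_n$ is negative, zero or positive on it. At $o$ this limit is $\log(b\theta^2)$. Let $\mathcal U$ be the set of channels whose orbits converge to a stable cycle.

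**Theorem 3** (Stability dichotomy). *For almost every $M$, every channel $\mu$ satisfies exactly one of the following.*

1. *Its orbit converges exponentially to a stable cycle, and $a_n(\mu)$ decays exponentially.*
2. *The sequence $a_n(\mu)$ grows exponentially.*

### A.2. Nontrivial Channels Become Rich

Call a channel *rich* if no nonzero quadratic form on $\mathbb R^k$ vanishes on its support. This is an open condition. On a compact set of rich channels, $J(\mu)\ge cE$.

**Lemma 1.** *There is $m=m(k)$ such that, for almost every $M$, the channel $\mu_t$ is rich whenever $\mu\ne o$ and $t\ge m$.*

*Proof.* For a subspace $U$ of a coordinate space, let $U^b$ be the span of all products of $b$ of its elements. A *partition space* has the form $h\mathcal A$, where $h$ is positive and $\mathcal A$ consists of the vectors constant on the blocks of a partition of the coordinates.

If $U$ contains a positive vector $h$, then $U^b\supseteq h^{b-2}U^2\supseteq h^{b-1}U$. Say that $U$ *stalls* if $\dim U^b=\dim U$. In that case $U/h$ is a unital algebra, so $U$ and $U^b$ are partition spaces with the same partition. Two coordinates share a block exactly when every vector in $U/h$ agrees on them.

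*Step 1: a null set.* Let $\mathcal S(M)$ consist of the partition spaces $W\subset\mathbb R^k$ with $2\le\dim W<k$ for which $MW$ is also a partition space. Fix two partitions with $j\ge2$ blocks. The corresponding triples $(M,W,W')$ with $MW\subseteq W'$ form a manifold of dimension

$$
k^2-j(k-j)+2(k-j)\le k^2 .
$$

By Sard's theorem, $\mathcal S(M)$ is countable for almost every matrix. Positive row scaling does not change $\mathcal S(M)$, so the same holds for almost every stochastic matrix.

Call $M$ *bad* if $W_2=(MW_1)^b$ for some $W_1,W_2\in\mathcal S(M)$. This condition is semialgebraic, hence measurable. For a positive vector $w$, put

$$
M^w=\operatorname{diag}(Mw)^{-1}M\operatorname{diag}(w).
$$

Then $\mathcal S(M^w)=\{W/w:W\in\mathcal S(M)\}$. Thus $M^w$ is bad exactly when $W_2=w(Mw)^{-b}(MW_1)^b$ for some $W_1,W_2\in\mathcal S(M)$.

Choose $i\ne j$ in one block of $MW_1$. The last equation prescribes the value of $w_i(Mw)_j^b/\big(w_j(Mw)_i^b\big)$. This positive analytic function tends to zero with $w_i$, so its level sets are null. When $\mathcal S(M)$ is countable, $M^w$ is therefore bad only for a null set of $w$. Each map $M\mapsto M^w$ is a diffeomorphism of the positive stochastic matrices. By Fubini's theorem, the bad matrices form a null set.

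*Step 2: linear span.* The span $U_t$ of the support of $\mu_t$ satisfies $U_{t+1}=MU_t^b$ and $\dim U_0\ge2$. Suppose that $U_t,U_{t+1},U_{t+2}$ all stall below dimension $k$. Then $W_1=U_t^b$ and $W_2=U_{t+1}^b$ show that $M$ is bad. For any other $M$, we conclude that $U_t=\mathbb R^k$ when $t\ge3k$.

*Step 3: quadratic span.* Let $\widetilde U_t$ be the span of $f\otimes f$ over the support of $\mu_t$, with coordinates indexed by unordered pairs. Then $\widetilde U_{t+1}=(M\otimes M)\widetilde U_t^b$. Suppose that $t\ge3k$ and that $\widetilde U_t,\widetilde U_{t+1}$ both stall below full dimension.

Fix $h$ in the support of $\mu_t$, and consider the functions $\varphi_a(f)=\log(f_a/h_a)$ on this support. They are distinct by Step 2. Pairs $\{i,j\}$ and $\{i',j'\}$ share a block of $\widetilde U_t$ exactly when $\varphi_i+\varphi_j=\varphi_{i'}+\varphi_{j'}$. Choose two extreme points $\varphi_a,\varphi_{a'}$ of their convex hull. Then $\{a,a\}$ and $\{a',a'\}$ are singleton blocks, so $\widetilde U_{t+1}$ contains $(Me_a)^{\otimes2}$ and $(Me_{a'})^{\otimes2}$.

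The quotient of these two vectors is constant on the blocks of $\widetilde U_{t+1}$, one of which contains two different pairs. Writing $\varrho_i=M_{ia}/M_{ia'}$, we obtain $\varrho_i\varrho_j=\varrho_{i'}\varrho_{j'}$ for some $\{i,j\}\ne\{i',j'\}$. This holds only on a null set of matrices. Outside it, the dimension increases at least every two steps until it is full. ∎

### A.3. Positivity of the Linearized Recursion

**Lemma 2.** *Let $\mathcal C$ be a compact set of rich channels. There are $c,C>0$ and $\tau\in(0,1)$ such that every product $P=L_n\cdots L_1$, with $L_j=L_{\mu^{(j)},\nu^{(j)}}$ and $n\ge1$, has the following properties.*

*(a) For every field $H$, $|PH|\le|PE|\,|H|$ and $\operatorname{Lip}(PH)\le C|PE|\big(|H|+\tau^n\operatorname{Lip}H\big)$.*

*(b) If $\mu^{(n)}\in\mathcal C$, then $PE\ge c|PE|E$.*

*(c) If every $\mu^{(j)}\in\mathcal C$, then each $H$ admits $\alpha\in\mathbb R$ with $\|PH-\alpha PE\|\le C\tau^n|PE|\,\|H\|$.*

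*The constants are uniform over compact sets of positive invertible $M$.*

*Proof.* (a) The first bound follows from preservation of order. Write $PH=\int A\star H\,d\sigma(A)$, where $\sigma$ is a finite measure on products of $n$ matrices $A_d$.

For such a product, $A^\top\mathbf 1$ is $M$ times a positive vector, so its entries are within a factor $1/\eta$ of one another. Thus $\langle Ap\rangle/\langle Au\rangle$ is uniformly Lipschitz in $p$ and bounded above and below.

Each $\psi_{A_d}$ is uniformly Lipschitz and maps $\Delta$ into a fixed compact subset of its interior. By Birkhoff's theorem [2], it contracts Hilbert's projective metric by a uniform factor $\tau<1$. On that compact subset, this metric is equivalent to the Euclidean one. Hence $\operatorname{Lip}\psi_A\le C\tau^n$. Put

$$
\Sigma=\int\langle Au\rangle^{-3}\sum_{a,a'}|B_A(e_a,e_{a'})|^2\,d\sigma(A).
$$

Since $B_A$ is bilinear, $|PE|\le C\Sigma$ and $\operatorname{Lip}(PH)\le C\Sigma(|H|+\tau^n\operatorname{Lip}H)$. Since it is antisymmetric, summing $(PE)(e_a)[e_{a'}-e_a]$ over $a,a'$ gives $\Sigma\le C|PE|$. This proves (a).

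(b) Write $(f\wedge g)(p,v)=(f\cdot p)(g\cdot v)-(f\cdot v)(g\cdot p)$. Let $\mu\in\mathcal C$, and let $f$ be positive with entries within a factor $1/\eta$. We claim that, for all $g\in\mathbb R^k$, $p\in\Delta$ and $v\in V$,

$$
\int(f\wedge g)(A_dp,A_dv)^2\,d\mu^{\otimes(b-1)}\ge c|v|^2\sum_{a,a'}(f\wedge g)(e_a,e_{a'})^2.\tag{2}
$$

We may take $f,g$ orthonormal and $|v|=1$. By compactness, it suffices to show that the integral is nonzero. With $p'=M^\top p$ and $v'=M^\top v$, the integrand is the square of

$$
\sum_{a<a'}d_ad_{a'}(f_ag_{a'}-f_{a'}g_a)(p'_av'_{a'}-p'_{a'}v'_a).
$$

The vectors $g/f$ and $v'/p'$ are nonconstant. Any two nonconstant vectors have a pair of coordinates on which both differ, so this is a nonzero quadratic form in $d$. With $f_3,\dots,f_b$ fixed, it is a nonzero quadratic form in $f_2$. Richness proves (2).

Now let $L=L_{\mu,\nu}$ with $\mu\in\mathcal C$, and let $H\ge0$. Define

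$$
\chi(H)=\frac1\Sigma\int\langle Au\rangle^{-3}\sum_{a,a'}H(\psi_A(u))[B_A(e_a,e_{a'})]\,d\sigma(A).
$$

This is a positive linear functional with $\chi(E)=1$. In $A\star H$, replace $H$ by the constant field $H(\psi_A(u))$. The error lies between $\pm C\tau^n(\operatorname{Lip}H)\,A\star E$. Write the constant field as a sum of squares of linear forms, and use

$$
w\cdot B_{AA_d}(p,v)=(A^\top\mathbf 1\wedge A^\top w)(A_dp,A_dv),\qquad\langle AA_dp\rangle\asymp\langle Au\rangle .
$$

Applying (2) to the term $i=b-1$ of $L$ gives

$$
LPH\ge c\Sigma\,\chi(H)E-C\tau^n(\operatorname{Lip}H)\,LPE .
$$

We also have $LPE\le C\Sigma E$. Taking $H=E$ proves (b) for two or more factors, and the case of one factor is immediate. For general $H\ge0$ we obtain

$$
LPH\ge\big(c\chi(H)-C\tau^n\operatorname{Lip}H\big)LPE.\tag{3}
$$

(c) Let $P_j=L_j\cdots L_1$, $E_j=P_jE/|P_jE|$ and $H_j=P_jH/|P_jE|$. By (a) and (b), $cE\le E_j\le E$ and $\operatorname{Lip}E_j\le C$. Let $[\alpha_j,\beta_j]$ be the smallest interval with $\alpha_jE_j\le H_j\le\beta_jE_j$. These intervals are nested. Put

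$$
w_j=\beta_j-\alpha_j,\qquad l_j=\operatorname{Lip}(H_j-\alpha_jE_j).
$$

The fields $H_j-\alpha_jE_j$ and $\beta_jE_j-H_j$ are nonnegative, and their sum is at least $cw_jE$. Apply (3) to the next $N\ge2$ factors. One of the two fields has $\chi\ge cw_j/2$, so

$$
w_{j+N}\le(1-c)w_j+C\tau^N(w_j+l_j).
$$

By (a) and the nesting of the intervals, for every $N\ge1$,

$$
l_{j+N}\le Cw_j+C\tau^Nl_j .
$$

The constants do not depend on $N$. As $N\to\infty$, the matrix of this recursion tends to a triangular matrix with eigenvalues $1-c$ and $0$. Fixing a large $N$ shows that $w_j+l_j$ decays exponentially from a starting value at most $2\|H\|$. This gives (c) after enlarging $\tau$. ∎

By (b), if the orbit of $\mu$ stays in $\mathcal C$, there is $c_0=c_0(\mathcal C)\in(0,1]$ with

$$
c_0\,a_n(\mu)a_{n'}(\mu_n)\le a_{n+n'}(\mu)\le a_n(\mu)a_{n'}(\mu_n).\tag{4}
$$

**Lemma 3.** *The set $\mathcal U$ is open. Each $\mu\in\mathcal U$ has a periodic point $\nu$, locally constant in $\mu$, such that*

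$$
\|J(\mu_n)-J(\nu_n)\|+a_n(\mu)\le Ce^{-cn}.
$$

*The constants are uniform on compact subsets of $\mathcal U$.*

*Proof.* At a stable periodic point, choose a multiple $N$ of the period for which $a_N$ is sufficiently small. By (1), Lemma 2(a) and continuity, there is a ball around that point on which $a_N\le1/2$ and $\Phi^N$ halves distances. Every $\mu\in\mathcal U$ has a neighborhood that some iterate maps into such a ball. ∎

### A.4. Neutral Cycles Are Exceptional

Let $\mu^{[s]}$ be the image of $\mu$ under $f\mapsto(1-s)f+s\mathbf 1$. The definition of $J$ gives

$$
J(\mu^{[s]})\le(1-s)J(\mu),\qquad\|J(\mu)-J(\mu^{[s]})\|\le Cs.\tag{5}
$$

**Lemma 4.** *For almost every $M$, no cycle of rich channels is neutral.*

*Proof.* Use polar coordinates $M_\lambda=\mathbf 1\bar p^\top+\lambda Z$, where $\bar p^\top=u^\top M$ and $Z$ has unit norm. For $\lambda'\le\lambda$ on one ray,

$$
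\Phi_{\lambda'}\mu=(\Phi_\lambda\mu)^{[s]},\qquad s=1-\lambda'/\lambda .
$$

By (4), the numbers $a_n$ are bounded above and below on a neutral rich cycle. Fix a period $T$, an integer $j$, a compact set $\mathcal C$ of rich channels, and a compact set of positive invertible matrices, with a common $\eta$. Consider the pairs $(M,\mu)$ satisfying

$$
\mu_T=\mu,\qquad\mu_t\in\mathcal C,\qquad1/j\le a_n(\mu_t)\le j\quad\text{for all }n,t.
$$

They form a compact set, and countably many such sets cover all neutral rich cycles. Let $\mathcal Z$ be the part of one such set that lies over one ray. By Fubini's theorem, it suffices to show that its projection to $\lambda$ is null.

Take $(\lambda,\mu),(\lambda',\mu')\in\mathcal Z$ with $\lambda'\le\lambda$, each orbit evolving under its own matrix. Put $D_t=J(\mu_t)-J(\mu'_t)$. By (1) and (5),

$$
D_{t+1}=L_{\mu_t,\mu'_t}D_t+F_t,\qquad F_t\ge sJ(\mu'_{t+1})\ge csE,\qquad\|F_t\|\le Cs,
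$$

where the operators use $M_\lambda$.

Fix a multiple $n$ of $T$. If the two points of $\mathcal Z$ are sufficiently close, every product $P'$ of consecutive operators among the first $n$ has $1/(2j)\le|P'E|\le2j$. By Lemma 2, $P'E\ge cE$ and $\|P'H\|\le C\|H\|$, with constants independent of $n$. Writing $P$ for the full product, periodicity gives

$$
D_0=PD_0+F,\qquad F\ge cnsE,\qquad\|F\|\le Cns.\tag{6}
$$

Thus $s\le C\|D_0\|/n$. Since $n$ was arbitrary, $s=o(\|D_0\|)$ uniformly as the two points approach each other.

Given $\gamma>0$, fix $n$ large and apply Lemma 2(c) to (6). For sufficiently close points, we obtain

$$
\|D_0-\alpha PE\|\le\gamma\|D_0\|.
$$

Let $\phi(H)=H(u)[v_0]$ for a fixed unit vector $v_0\in V$. Since $PE\ge cE$ and $\|PE\|\le C$, a small $\gamma$ gives $|\phi(D_0)|\ge c\|D_0\|$.

On each sufficiently small piece of $\mathcal Z$, the parameter $\lambda$ is therefore a function of the bounded real variable $x=\phi(J(\mu))$, and $|\lambda-\lambda'|=o(|x-x'|)$ uniformly. Cover the range of $x$ by $O(1/h)$ intervals of length $h$. Each has an image of diameter $o(h)$, so the set of values of $\lambda$ is null. ∎

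From now on, $M$ lies outside the null sets of Lemmas 1 and 4.

### A.5. Proof for Theorem 3

We first keep orbits away from the trivial channel, using the second-moment argument of Kesten and Stigum.

**Lemma 5.** *If $b\theta^2>1$, there is $\varepsilon>0$ such that $J(\mu)\ge qE$, with $0<q\le1$, implies $|J(\mu_t)|\ge\varepsilon$ whenever $q(b\theta^2)^t\ge1$.*

*Proof.* Consider the channel that reveals a child's state with probability $q'=q/C$. For large $C$, its Fisher information is at most $qE$. By preservation of order, it suffices to treat this channel.

Take a nonconstant complex eigenvector $Mh=\zeta h$ with $|\zeta|=\theta$. Writing $z_i$ for the leaf states, put

$$
Y=(q'b^t\zeta^{t+1})^{-1}\sum_{i\in S}h(z_i).
$$

Then $\mathbb E[Y\mid z]=h(z)$. At most $b^{t+j}$ ordered pairs of leaves have their last common ancestor $j$ steps above them. Each has $|\mathbb E[h(z_i)\overline{h(z_{i'})}\mid z]|\le C\theta^{2j}$. Hence

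$$
\mathbb E[|Y|^2\mid z]\le\frac C{q'(b\theta^2)^t}+C\sum_{j=1}^t(b\theta^2)^{j-t}\le C .
$$

Cauchy–Schwarz gives $J(\mu_t)(u)[v]\ge|v\cdot h|^2/C$ for all $v\in V$. ∎

If $b\theta^2<1$, instead choose $\varepsilon$ so that $|J(\mu)|<\varepsilon$ implies $\mu\in\mathcal U$. In both cases, set

$$
\Lambda=\Phi^m\big\{\mu:|J(\mu_t)|\ge\varepsilon\text{ for all }t\ge0\big\}\setminus\mathcal U .
$$

This set is compact and forward invariant, and it consists of rich channels. By Lemmas 1 and 5, the orbit of every nontrivial $\mu\notin\mathcal U$ eventually enters it. We use Lemma 2 and (4) with $\mathcal C=\Lambda$. By uniform continuity, every $N$ admits $\rho_N>0$ such that

$$
\|J(\mu)-J(\mu')\|\le\rho_N\quad\Longrightarrow\quad\tfrac12a_N(\mu)\le|P_N^{\mu,\mu'}E|\le2a_N(\mu).\tag{7}
$$

*Step 1: bounded sensitivity forces convergence to a cycle.* Suppose that $\mu\in\Lambda$ and that $a_n(\mu)$ is bounded. Choose $\gamma>0$ with $\tau e^{2\gamma}<1$, and then $N$ with $2/c_0\le e^{\gamma N}$.

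The positive sequence $a_t(\mu)e^{-\gamma t}$ tends to zero, so infinitely many of its terms dominate all later ones. At these times, (4) gives

$$
a_n(\mu_t)\le e^{\gamma n}/c_0\quad\text{for all }n .
$$

By compactness, we can choose two such times $t<t+T$ with $\nu=\mu_t$ arbitrarily close to $\nu_T$. Put $D_n=J(\nu_n)-J(\nu_{n+T})=P_nD_0$, where $P_n=P_n^{\nu,\nu_T}$.

Suppose first that some $D_n$ satisfies $D_n\ge0$ or $D_n\le0$. All later differences have the same sign, so $J(\nu_{n+iT})$ is monotone in $i$. By compactness and injectivity of $J$, the channels $\nu_{n+iT}$ converge.

Otherwise, no $D_n$ has a sign. By Lemma 2(b), the coefficient in Lemma 2(c) must then satisfy $|\alpha|\le C\tau^n\|D_0\|$. Therefore

$$
\|D_n\|\le C\tau^n|P_nE|\,\|D_0\|.
$$

If $\|D_{jN}\|\le\rho_N$ for all $j<i$, then (7) and (4) give

$$
|P_{iN}E|\le2^i\prod_{j<i}a_N(\nu_{jN})\le(2/c_0)^ia_{iN}(\nu)\le e^{2\gamma iN}/c_0 .
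$$

For small $\|D_0\|$, induction yields $\|D_{iN}\|\le C(\tau e^{2\gamma})^{iN}\|D_0\|\le\rho_N$ for every $i$. By Lemma 2(a), the whole sequence $\|D_n\|$ decays exponentially. Thus $(\nu_{iT})_i$ is a Cauchy sequence.

In either case, the orbit converges to a cycle in $\Lambda$.

*Step 2: sensitivity cannot be bounded.* This cycle is not stable, since it lies outside $\mathcal U$. It is not neutral, by Lemma 4. Hence $a_n>2/c_0$ on the whole cycle for some $n$. By continuity and (4), $a_{t+n}(\mu)\ge2a_t(\mu)$ for all large $t$, a contradiction.

*Step 3: uniform growth.* Every $\mu\in\Lambda$ therefore has a time $n(\mu)$ with $a_{n(\mu)}(\mu)>2/c_0$. By continuity and compactness, these times can be chosen bounded. Concatenating them with (4) gives

$$
a_n(\mu)\ge ce^{cn}\qquad(\mu\in\Lambda).\tag{8}
$$

Since $LE\ge cE$, exponential growth also holds for every orbit that enters $\Lambda$. The trivial channel has exponent $\log(b\theta^2)\ne0$, and Lemma 3 covers $\mathcal U$. This proves Theorem 3. ∎

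We will also need the fact that unstable orbits repel ordered perturbations to a uniform distance.

**Lemma 6.** *Let $\mu\notin\mathcal U$ be nontrivial. Let $D_t=\pm(J(\mu'_t)-J(\mu_t))$, with one fixed sign, and suppose that $D_0\ge\kappa\|D_0\|E$ with $\kappa>0$. Then, for $t>t_0(\mu)$,*

$$
D_t\ge c\kappa\min\{1,\ c_\mu e^{ct}\|D_0\|\}\,E,
$$

*where $c>0$ is independent of $\mu$ and $\mu'$, and $c_\mu>0$ is independent of $\mu'$.*

*Proof.* Let $t_0$ be the time at which the orbit enters $\Lambda$, and put $w_t=|P_t^{\mu,\mu'}E|\,\|D_0\|$. For $t>t_0$, Lemma 2 gives

$$
D_t\ge c\kappa w_tE,\qquad\|D_t\|\le Cw_t,\qquad w_{t+n}\ge c_0w_t|P_n^{\mu_t,\mu'_t}E|.
$$

By (8), choose $N$ with $a_N\ge4/c_0$ on $\Lambda$. If $w_t\le\rho_N/C$, then (7) gives $w_{t+N}\ge2w_t$. In all cases, $w_{t+n}\ge cw_t$ for $n\le N$. Thus $w_{t+N}\ge\min\{2w_t,c'\}$ for a uniform $c'>0$. Iterate from $w_{t_0+1}\ge c^{t_0+1}\|D_0\|$. ∎

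## B. Proof for Theorem 1

Put $q=1-r$. Let $\xi$ be the channel from the parent of a leaf to that leaf's patch, and let $\mu^q=q\xi+(1-q)o$. Then $\mu^q_\ell$ is the channel from $z$ to $x_S$.

We have $J(\mu^q)=qJ(\xi)$. Invertibility of $M$ and affine independence of the emission means give $cE\le J(\xi)\le CE$. By (1),

$$
H_\ell^q:=\partial_qJ(\mu_\ell^q)=P_\ell^{\mu^q,\mu^q}J(\xi),\qquad0\le H_\ell^q\le Ca_\ell(\mu^q)E.\tag{9}
$$

Comparison with $o$ in (1) gives $|J(\Phi\mu)|\le C|J(\mu)|$. So if $\ell>m$ and $|J(\mu^q_\ell)|\ge\varepsilon'$, Lemma 1 places $\mu^q_{\ell-1}$ and $\mu^q_\ell$ in a compact set of rich channels depending only on $\varepsilon'$. By Lemma 2(b),

$$
\ell>m,\ |J(\mu_\ell^q)|\ge\varepsilon'\quad\Longrightarrow\quad J(\mu^q_\ell)\ge c_{\varepsilon'}E,\quad H_\ell^q\ge c_{\varepsilon'}a_\ell(\mu^q)E.\tag{10}
$$

For a context and a code, let $p=P(z=\cdot\mid\hat c)$ and $p'=P(z=\cdot\mid y)$. Define

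$$
\mathcal E(H)=\mathbb E\int_0^1(1-s)\,H\big(p+s(p'-p)\big)[p'-p]\,ds .
$$

This is a positive linear functional, and $\mathcal E(E)=\operatorname{err}(\hat c)/2$.

**Lemma 7.** *With constants depending only on $M$ and the emissions, $\operatorname{exc}_r(\hat c)\asymp\mathcal E(H_\ell^q)$. In particular, $\Gamma_\ell(r)\asymp-I_\ell'(r)$.*

*Proof.* We may include $\hat c$ in $y$. Fisher information is the Hessian of relative entropy, so Taylor's formula gives

$$
I(x_S;y\mid\hat c)=\mathcal E\big(J(\mu^q_\ell)\big).\tag{11}
$$

Differentiate in the visibility probability inside the branch, holding the law of $y$ fixed. This yields

$$
\mathcal E(H^q_\ell)=\sum_{i\in B}I(x_i;y\mid\hat c,x_{S\setminus i}).
$$

Let $w$ and $w'$ be the posteriors of the state of leaf $i$ given $(\hat c,x_{S\setminus i})$ and $(y,x_{S\setminus i})$. Their entries are at least $\eta$. The $i$th summand is the expected relative entropy of $\sum_aw'_a\mathsf G_a$ with respect to $\sum_aw_a\mathsf G_a$.

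By data processing, this relative entropy is at most $|w'-w|^2/\eta$. By Pinsker's inequality and linear independence of the $\mathsf G_a$, it is at least $c|w'-w|^2$. The squared distance between the means of the two mixtures is also comparable to $|w'-w|^2$. Its expectation is the excess loss at patch $i$.

Summing over $i$ proves the first claim. For the second, take $y=z$ and the constant code. ∎

Define

$$
Q=\{q\in[0,1]:\mu^q\notin\mathcal U\},\qquad R=\{1-q:q\in Q\}.
$$

**Finiteness.** Every difference $J(\mu^{q'})-J(\mu^q)$ is a multiple of $J(\xi)$, so Lemma 6 applies with a single $\kappa$. Let $q_1<\dots<q_n$ lie in $Q\setminus\{0\}$. For large $t$, consecutive fields $J(\mu_t^{q_i})$ differ by at least $c\kappa E$. All of them lie between $0$ and $CE$, so $n\le1+C/(c\kappa)$.

**Item 4.** We have $0\in Q$ exactly when $o$ is unstable, that is, when $b\theta^2>1$.

For noiseless emissions, $\xi$ is the channel $M$, and $\Phi\xi$ is $M$ followed by a finite channel with positive entries. The latter is a mixture in which a constant channel has positive weight $s$. Convexity and data processing for Fisher information give

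$$
J(\Phi\xi)\le(1-s)J(\xi).\tag{12}
$$

The fields $J(\xi_t)-J(\xi_{t+1})$ are therefore nonnegative, and their partial sums are bounded. If $\xi\notin\mathcal U$, Lemma 6 would eventually bound them below by a fixed positive multiple of $E$. Hence $\xi\in\mathcal U$ and $0\notin R$.

**Item 3.** Let $q'<q$. If $[q',q]$ avoids $Q$, the periodic point in Lemma 3 is constant on this interval. So $J(\mu^q_\ell)-J(\mu^{q'}_\ell)$ decays exponentially.

If the interval contains $q_*\in Q$, this difference is at least $cE$ for large $\ell$. For $q_*>0$, use Lemma 6 and monotonicity in $q$. For $q_*=0$, use Lemma 5 and (10). Now apply (11) with $y=z$ and the constant code. The last assertion is the case $r=0$, $r'=1$.

**Item 2.** At $r\in R\setminus\{1\}$, the orbit enters $\Lambda$. Then (8), (10) and Lemma 7 give $\Gamma_\ell(r)\ge ce^{c\ell}$ for large $\ell$. If $1\in R$, then

$$
\Gamma_\ell(1)=\sum_{i\in B}\mathbb E\big|\mathbb E[x_i\mid z]-\mathbb Ex_i\big|^2\ge cb^\ell\|M^{\ell+1}-\mathbf 1\pi^\top\|_{\rm op}^2\ge c(b\theta^2)^\ell .
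$$

Finally, $\Gamma_\ell$ is a sum of $b^\ell$ expectations of bounded functions of at most $b^\ell$ independent mask bits. Hence $|\Gamma'_\ell|\le Cb^{2\ell}$, which extends the bound to $\delta(r)\le b^{-2\ell}$.

**Item 1.** Fix one of the finitely many components $\mathcal I$ of $[0,1]\setminus Q$, and let $\nu$ be its periodic point from Lemma 3. For a large constant $K$, put

$$
t(q)=\big\lceil K\big(1+\log(1/\delta(1-q))\big)\big\rceil .
$$

We claim that the closure of $\{\mu^q_{t(q)}:q\in\mathcal I\}$ lies in $\mathcal U$.

Suppose that $q_n\to q_*$ and $\mu^{q_n}_{t_n}\to\omega$, where $t_n=t(q_n)$. If $q_*\in\mathcal I$, then $t_n$ is bounded and $\omega\in\mathcal U$. Otherwise $q_*\in Q$ is an endpoint of $\mathcal I$, and $t_n\to\infty$. We treat the left endpoint; for the right endpoint, reverse the order.

Pass to a subsequence on which $\nu_{t_n}$ equals a fixed $\nu'$. For $K$ large enough and all large $n$,

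$$
J(\mu^{q_n}_{t_n})-J(\mu^{q_*}_{t_n})\ge cE .
$$

This follows from Lemma 6 if $q_*>0$, and from Lemma 5 and (10) if $q_*=0$. Fix $n$ so large that $J(\mu^{q_*}_{t_n})\le J(\omega)-cE/2$. By continuity, some $q\in\mathcal I$ satisfies $J(\mu^q_{t_n})\le J(\omega)$.

Since $q_j<q$ for large $j$, we also have $J(\omega)\le\lim_jJ(\mu^q_{t_j})=J(\nu')$. Preservation of order now gives

$$
J(\mu^q_{t_n+t})\le J(\omega_t)\le J(\nu_{t_n+t})\qquad(t\ge0).
$$

The difference of the outer terms tends to zero, so $\omega\in\mathcal U$. This proves the claim.

Apply Lemma 3 on this compact closure, and bound the first $t(q)$ steps using $LE\le CE$. For all $\ell$,

$$
a_\ell(\mu^q)\le C^{t(q)}\,Ce^{-c(\ell-t(q))}\le C'\delta(r)^{-C'}e^{-c\ell}.
$$

Item 1 follows from (9) and Lemma 7. ∎

## C. Proof for Theorem 2

By (11), $I_\ell(r)\ge\iota$ implies $|J(\mu^q_\ell)|\ge c\iota$. For $\ell>m$, (9) and (10) then place $H^q_\ell$ between two constant multiples of $a_\ell(\mu^q)E$. Lemma 7 gives

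$$
\operatorname{exc}_r(\hat c)\asymp a_\ell(\mu^q)\operatorname{err}(\hat c).
$$

Taking $y=z$ and the constant code shows that $\Gamma_\ell(r)\asymp a_\ell(\mu^q)$. This proves the two-sided bound.

Let $r\in R\setminus\{1\}$. Item 3 of Theorem 1, with $r'=1$, gives $\liminf I_\ell(r)>0$. Item 2 gives exponential growth of $\Gamma_\ell(r)$, and the bound on $\operatorname{err}(\hat c)$ follows.

Now let $1\in R$. By Lemma 5, (10) and (11), there is $\iota>0$ such that $I_\ell(1-q)\ge2\iota$ at $q=C(b\theta^2)^{-\ell}$, for all large $\ell$. Since $I_\ell(1)=0$, the monotone function $I_\ell$ passes between $\iota$ and $2\iota$ inside $[1-q,1]$. The mean value theorem and Lemma 7 give $r_\ell$ in this interval with

$$
I_\ell(r_\ell)\ge\iota,\qquad\Gamma_\ell(r_\ell)\ge c(b\theta^2)^\ell .
$$

The two-sided bound applies along this sequence.

Finally, $\mathcal L_r(z)\le\mathcal L_r(y)$ and $\mathcal L_r(\hat c)\le\mathcal L_r(\varnothing)$. Hence $\operatorname{exc}_r(\hat c)\le\Gamma_\ell(r)$ for every code, and item 1 of Theorem 1 gives the last assertion. ∎

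## D. Proof for Proposition 1

Let $M(\vartheta)=\vartheta\,\mathrm{Id}+(1-\vartheta)\mathbf 1u^\top$. Sly [21] proved that, for $k\ge5$ and $b\ge2$, there is $\vartheta_0\in(0,b^{-1/2})$ for which $M(\vartheta_0)$ is reconstructible from noiseless leaves.

Inequality (12) does not use genericity. For $M(\vartheta_0)$, the fields $J(\xi_t)$ therefore decrease, and $\xi_t$ converges to a nontrivial fixed point $\nu$. This fixed point is invariant under permutations of the states. The space

$$
\{v\in V:v\cdot f=0\ \ \nu\text{-almost surely}\}
$$

is a proper permutation-invariant subspace of $V$, so it is zero. Hence $J(\nu)\ge cE$.

Choose $\vartheta_1\in(\vartheta_0,b^{-1/2})$. Let subscripts indicate the matrix used, and take a common $\eta$. By (5),

$$
J(\nu)\le\frac{\vartheta_0}{\vartheta_1}J(\Phi_{M(\vartheta_1)}\nu),\qquad J(\nu)\le\frac{\vartheta_0}{\vartheta_1}J(\xi_{M(\vartheta_1)}).
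$$

By continuity, every $M$ in a neighborhood of $M(\vartheta_1)$ satisfies

$$
J(\nu)\le J(\Phi_M\nu),\qquad J(\nu)\le J(\xi_M),\qquad b\theta^2<1 .
$$

Preservation of order gives $J(\Phi_M^t\xi_M)\ge J(\nu)\ge cE$ for all $t$, so these matrices are reconstructible. For almost all of them, items 3 and 4 of Theorem 1 give $\emptyset\ne R\subset(0,1)$. ∎
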